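# Regularized gradient-projection methods with steps beyond 2/L for equilibrium and constrained convex minimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a monotone equilibrium problem and a constrained convex minimization problem with an $L$-Lipschitz gradient which have a common solution in a Hilbert space. Tian and Huang proved strong convergence of an implicit and an explicit regularized gradient-projection scheme for a step $\gamma<2/L$. We show that the implicit scheme converges for all such problems if and only if $\gamma\le 4/L$. In the explicit scheme, a run of $m$ steps of size $\gamma=(2-\delta)/L$, $0<\delta<2$, may be followed by a step as long as
$$\frac1L\Big(2+c\min\{e^{m\delta/2}-1,\ m^{1/4}\}\Big).$$
This may be done infinitely often without losing strong convergence, provided that the usual control conditions hold and that, along each run, the viscosity parameters are small and the resolvent parameters are nearly constant. If $c$ is replaced by a sufficiently large constant, the scheme can diverge. Both constants depend only on $\min\{\gamma L,1\}$. In particular, the steps may be unbounded, and their mean may exceed $2/L$.

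**MSC:** 47H05; 47H09; 47J25; 65K15; 90C25

**Keywords:** gradient-projection method; long steps; equilibrium problem; constrained convex minimization; variational inequality

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $\mathrm{Proj}_C$ is the metric projection. An operator $T:H\to H$ is called

- nonexpansive if $\|Tx-Ty\|\le\|x-y\|$;
- $\mu$-strongly monotone if $\langle Tx-Ty,x-y\rangle\ge\mu\|x-y\|^2$;
- $\upsilon$-inverse strongly monotone ($\upsilon$-ism) if $\langle Tx-Ty,x-y\rangle\ge\upsilon\|Tx-Ty\|^2$;
- firmly nonexpansive if it is $1$-ism.

The inequalities are required for all $x,y$. A bounded linear operator $A$ is strongly positive with coefficient $\bar\gamma>0$ if $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ for all $x$.

A bifunction $\phi:C\times C\to\mathbb R$ defines the equilibrium problem [1, 2]
$$\text{find }x\in C\text{ such that }\phi(x,y)\ge0\quad\forall y\in C,\tag{1.1}$$
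whose solution set is written $\mathrm{EP}(\phi)$.

Strongly convergent methods for (1.1) grew out of the viscosity method of Moudafi [3]. In 2006, Marino and Xu [4] gave that method the form $x_{n+1}=\alpha_nrVx_n+(I-\alpha_nA)Tx_n$, with $T$ nonexpansive and $V$ a contraction. In 2007, Takahashi and Takahashi [5] combined viscosity with the resolvent of $\phi$.

The second problem of this paper is
$$\min_{x\in C}f(x),\tag{1.2}$$
where $f$ is convex and $\nabla f$ is $1/L$-ism. Its solution set is written $U$. In 2011, Xu [6] analyzed the gradient-projection algorithm through the fact that $\mathrm{Proj}_C(I-\gamma\nabla f)$ is averaged for $0<\gamma<2/L$. This approach was developed by Ceng, Ansari and Yao [7], and Tian and Liu [8] used it to find common solutions of (1.1) and (1.2).

In 2013, Tian and Huang [9] added Tikhonov regularization. With $f_\lambda=f+\frac\lambda2\|\cdot\|^2$, their explicit scheme is the case $\gamma_n\equiv\gamma$ of
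$$\begin{cases}\phi(u_n,y)+\frac1{\beta_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\ x_{n+1}=\alpha_nrVu_n+(I-\alpha_nA)T_{\gamma_n,\lambda_n}u_n,\end{cases}\tag{1.3}$$
where $V$ is $l$-Lipschitz, $0<r<\bar\gamma/l$, and
$$\mathrm{Proj}_C(I-\gamma\nabla f_\lambda)=\theta I+(1-\theta)T_{\gamma,\lambda},\qquad\theta=\max\Big\{0,\frac{2-\gamma(L+\lambda)}4\Big\}.\tag{1.4}$$
They assume that $U\cap\mathrm{EP}(\phi)\ne\emptyset$, that $\gamma(L+\lambda_n)<2$, that $\{\alpha_n\}$, $\{\beta_n\}$, $\{\lambda_n\}$ have bounded variation, and that
$$\alpha_n\to0,\qquad\sum\alpha_n=\infty,\qquad\liminf\beta_n>0,\qquad\lambda_n=o(\alpha_n).$$
They prove that $\{x_n\}$ converges strongly to the point $z\in U\cap\mathrm{EP}(\phi)$ satisfying
$$\langle(A-rV)z,z-x\rangle\le0\quad\forall x\in U\cap\mathrm{EP}(\phi),\tag{1.5}$$
and they obtain the same limit for an implicit scheme. In their setting $\theta>0$. We have inserted the maximum in (1.4) so that a step $\gamma\ge2/L$ is the plain regularized gradient-projection step.

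The control conditions have since been weakened. Bounded variation is unnecessary for strongly quasi-nonexpansive mappings; see Maingé [10] and Aoyama and Kohsaka [11]. In 2026, Sulaver [12] showed for a closely related scheme that $\liminf\beta_n>0$ can be replaced by $\alpha_n=o(\beta_n^2)$, and that the exponent is sharp. Such arguments use the fact that no unperturbed step increases the distance to a solution, which fails for steps longer than $2/L$.

Longer steps have appeared in three forms. Forward-backward splitting admits steps below $4/L$ if it is under-relaxed [13, 14], but the product of step and relaxation then stays below $2/L$. Adaptive rules such as that of [15] may return a long step when the current iterate permits it. Finally, Grimmer [16], Altschuler and Parrilo [17], and Bok and Altschuler [18] showed that prescribed long steps can be compensated by short ones in gradient and proximal gradient descent, and even accelerate them. We borrow from these works the idea of estimating a whole block of steps. Their proofs use the function values of every term of the problem, and a monotone bifunction has no such values. We know of no earlier result on prescribed long steps in the presence of a general monotone bifunction.

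In this paper we keep the problem class of [9] and prove the following.

1. The implicit scheme converges for $0<\gamma\le4/L$, and it can fail for every larger $\gamma$ (Theorem 3.1).
2. Fix $\gamma\in(0,2/L)$ and put
$$\delta=2-\gamma L,\qquad\Theta(m)=\min\{e^{m\delta/2}-1,\ m^{1/4}\}.\tag{1.6}$$
Under the control conditions of Theorem 3.2, scheme (1.3) converges strongly if every step different from $\gamma$ follows a run of $m\ge1$ steps equal to $\gamma$ and is at most $(2+c\,\Theta(m))/L$. When the lengths $m$ are bounded, the conditions of [9] on $\alpha_n,\beta_n,\lambda_n$ suffice.
3. The order $\Theta(m)$ is optimal for every $m\ge1$, uniformly as $\gamma\uparrow2/L$ (Theorem 3.3).

## 2 Preliminaries

We first recall some known facts, and then prove the two estimates on which the paper rests. We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence.

**Proposition 2.1** ([19, Theorem 18.15]) *For a convex Fréchet differentiable $f:H\to\mathbb R$, the gradient is $L$-Lipschitz if and only if it is $1/L$-ism. In that case, for all $x,y\in H$,*
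$$\frac1{2L}\|\nabla f(x)-\nabla f(y)\|^2\le f(x)-f(y)-\langle\nabla f(y),x-y\rangle\le\frac L2\|x-y\|^2.$$

From now on $f$ is such a function. As in [9], where inverse strong monotonicity is defined on $H$ and the mappings are evaluated outside $C$, the hypothesis on $\nabla f$ is understood on all of $H$.

**Lemma 2.1** (see [6]) *Let $a_n\ge0$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

**Lemma 2.2** (Demiclosedness principle [19]) *If $T:H\to H$ is nonexpansive, $x_j\rightharpoonup x$ and $x_j-Tx_j\to0$, then $Tx=x$.*

The bifunction is assumed to satisfy the standard conditions:

- (A1) $\phi(x,x)=0$;
- (A2) $\phi(x,y)+\phi(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}\phi(tw+(1-t)x,y)\le\phi(x,y)$;
- (A4) $\phi(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.3** ([1, 2]) *For $\beta>0$ and $x\in H$ there is exactly one $u=Q_\beta x\in C$ with $\phi(u,y)+\frac1\beta\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $Q_\beta$ is firmly nonexpansive, and its fixed point set is the closed convex set $\mathrm{EP}(\phi)$.*

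If $u=Q_\beta x$, then $u=Q_{\beta'}(u+\frac{\beta'}\beta(x-u))$ by definition. Hence
$$\|Q_\beta x-Q_{\beta'}x\|\le|1-\beta'/\beta|\,\|x-Q_\beta x\|.\tag{2.1}$$
Applied to the bifunction $(x,y)\mapsto\langle v,y-x\rangle$, this gives
$$\|u-\mathrm{Proj}_C(u-\gamma'v)\|\le(2+\gamma'/\gamma)\|u-\mathrm{Proj}_C(u-\gamma v)\|.\tag{2.2}$$

By (1.4), $T_{\gamma,\lambda}=I+\omega\big(\mathrm{Proj}_C(I-\gamma\nabla f_\lambda)-I\big)$, where $\omega=\max\{1,4/(2+\gamma(L+\lambda))\}\in[1,2)$. The fixed point set of $T_{\gamma,0}$ is $U$ for every $\gamma>0$.

**Lemma 2.4** *Let $x_j\rightharpoonup x$. If $(1+1/\beta_j)\|x_j-Q_{\beta_j}x_j\|\to0$, then $x\in\mathrm{EP}(\phi)$. If $x_j-T_{\gamma,0}x_j\to0$ for some $\gamma>0$, then $x\in U$.*

*Proof* By (2.1), the first hypothesis gives $x_j-Q_1x_j\to0$. By (2.2), the second gives $x_j-\mathrm{Proj}_C(I-L^{-1}\nabla f)x_j\to0$. Apply Lemma 2.2. □

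For the rest of this section fix $p\in U\cap\mathrm{EP}(\phi)$ and put
$$\psi(u)=\frac{f(u)-f(p)-\langle\nabla f(p),u-p\rangle}L,\qquad Gu=\nabla\psi(u)=\frac{\nabla f(u)-\nabla f(p)}L.$$
Then $G$ is firmly nonexpansive, so $I-2G$ is nonexpansive. Proposition 2.1 and convexity give
$$\tfrac12\|Gu\|^2\le\psi(u)\le\langle Gu,u-p\rangle,\qquad\sqrt{\psi(v)}\le\sqrt{\psi(u)}+\|v-u\|.\tag{2.3}$$

When $0<\gamma<2/L$ we use (1.6) and the notation
$$T=T_{\gamma,0},\qquad g=\gamma L,\qquad s=\frac{4g}{2+g},\qquad\varepsilon=2(s-g)=\frac{s\delta}2.$$
Note that $g<s<2$ and $0<\varepsilon<\min\{1,s\}$. We write $X\lesssim Y$ if $X\le KY$ with a constant $K$ that depends only on $\min\{g,1\}$.

The first part of the next lemma refines the composition estimate of Ogura and Yamada [20] for our mappings.

**Lemma 2.5** (i) *Let $0<\gamma<2/L$ and $W=Q_\beta T$. For $u,\bar u\in H$ put $d=u-\bar u$, $b=Gu-G\bar u$, $y=Tu-T\bar u$ and $d'=Wu-W\bar u$. Then $\langle b,d-b\rangle\ge0$ and*
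$$\|d\|^2-\|y\|^2\ge2s\langle b,d-b\rangle+\varepsilon\|b\|^2+\tfrac g2\|y-d+2b\|^2,\tag{2.4}$$
$$\|d\|^2-\|d'\|^2\ge2s\langle b,d-b\rangle+\varepsilon\|b\|^2+\tfrac s4\|d'-d+2b\|^2.\tag{2.5}$$

(ii) *For all $\gamma'>0$, $\lambda\ge0$ and $u\in H$,*
$$\|T_{\gamma',0}u-p\|^2\le\|u-p\|^2+L\gamma'(L\gamma'-2)_+\|Gu\|^2,\tag{2.6}$$
$$\|T_{\gamma',\lambda}u-T_{\gamma',0}u\|\le2\gamma'\lambda\,(\|u\|+\|u-p\|).\tag{2.7}$$

*Proof* (i) Put $a=y-d$ and $\omega=4/(2+g)$. The difference of the two projections is $v=d+a/\omega$, and firm nonexpansiveness of $\mathrm{Proj}_C$ gives $\langle d-gb-v,v\rangle\ge0$. Multiplying by $\omega$, we get
$$-\langle a,d\rangle\ge s\langle b,d\rangle+g\langle b,a\rangle+\|a\|^2/\omega.$$
Since $\|d\|^2-\|y\|^2=-2\langle a,d\rangle-\|a\|^2$ and $2/\omega-1=g/2$, completing the square gives (2.4). To obtain (2.5), add $\|y\|^2-\|d'\|^2\ge\|d'-y\|^2$ and use $\frac g2\|X\|^2+\|Y\|^2\ge\frac g{2+g}\|X+Y\|^2$.

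(ii) If $L\gamma'<2$, then (2.6) follows from (2.4). Otherwise $\|T_{\gamma',0}u-p\|\le\|u-p-L\gamma'Gu\|$, and we use $\langle Gu,u-p\rangle\ge\|Gu\|^2$.

In (2.7), the two projections differ by at most $\gamma'\lambda\|u\|$, and the two values of $\omega$ by at most $\gamma'\lambda$. The values of $\omega$ differ only if $L\gamma'<2$, and then $\|\mathrm{Proj}_C(I-\gamma'\nabla f)u-u\|\le2\|u-p\|$. □

By (2.6), the cost of a long step is governed by $\|Gu\|^2$. The next lemma bounds this quantity at the end of a run of short steps by the decrease accumulated during the run.

**Lemma 2.6** *Let $0<\gamma<2/L$, $W=Q_\beta T$, $v_{k+1}=Wv_k$ and $e_k=v_{k+1}-v_k+2Gv_k$. For $m\ge1$ put*
$$E=\psi(v_0)+\sum_{k=0}^{m-1}\|e_k\|^2,\qquad D=\sum_{k=0}^{m-1}\big(\varepsilon\psi(v_k)+\|e_k\|^2\big).$$
*Then*
$$\|v_m-v_{m-1}\|\lesssim(e^{-m\delta/2}+m^{-1/2})\sqrt E,\qquad\|e_{m-1}\|\lesssim m^{-1/4}\sqrt E,\tag{2.8}$$
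$$\Theta(m)\big(\Theta(m)+2\big)\|Gv_m\|^2\lesssim D.\tag{2.9}$$

*Proof* Write
$$\psi_k=\psi(v_k),\quad d_k=v_{k+1}-v_k,\quad t_k=v_{k+2}-v_k,\quad b_k=Gv_{k+1}-Gv_k,\quad\Delta_k=e_{k+1}-e_k,$$
and $\sigma_k=\|d_k\|^2-\|d_{k+1}\|^2$. Then
$$d_{k+1}-\Delta_k=d_k-2b_k,\qquad t_k=2(d_k-b_k)+\Delta_k.\tag{2.10}$$
Applying (2.5) to the pairs $(v_{k+1},v_k)$ and $(v_{k+2},v_k)$, we obtain
$$\sigma_k\ge2s\langle b_k,d_k-b_k\rangle+\varepsilon\|b_k\|^2+\tfrac s4\|\Delta_k\|^2,\tag{2.11}$$
$$\|t_k\|^2-\|t_{k+1}\|^2\ge\tfrac s4\|e_{k+2}-e_k\|^2.\tag{2.12}$$
In particular $\|d_k\|$ and $\|t_k\|$ are nonincreasing. By (2.3),
$$\|d_k\|^2=\|e_k-2Gv_k\|^2\le9(\psi_k+\|e_k\|^2).\tag{2.13}$$

First, we estimate $t_k$. Proposition 2.1 gives $\psi_k\ge\psi_{k+1}-\langle Gv_{k+1},d_k\rangle+\frac12\|b_k\|^2$, that is,
$$\|d_k-b_k\|^2\le2(\psi_k-\psi_{k+1})+\langle e_k,d_k\rangle.\tag{2.14}$$
Squaring the first identity in (2.10) and using (2.11), we find
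$$2\langle d_{k+1},\Delta_k\rangle=-\sigma_k+\|\Delta_k\|^2+4\langle b_k,d_k-b_k\rangle\le\tfrac4s\sigma_k.$$
Moreover, $\langle e_k,d_k\rangle+\langle e_{k+1},d_{k+1}\rangle=\langle e_k,t_k\rangle+\langle\Delta_k,d_{k+1}\rangle$. Adding (2.14) for $k$ and $k+1$ therefore yields
$$\|d_k-b_k\|^2\le2(\psi_k-\psi_{k+2})+\langle e_k,t_k\rangle+\tfrac2s\sigma_k.$$
Now $\|t_k\|^2\le8\|d_k-b_k\|^2+2\|\Delta_k\|^2$ and $8\langle e_k,t_k\rangle\le\frac12\|t_k\|^2+32\|e_k\|^2$. Hence
$$\|t_k\|^2\le32(\psi_k-\psi_{k+2})+64\|e_k\|^2+\tfrac{48}s\sigma_k.$$
By (2.13) and (2.3), $\|d_0\|^2+\psi_0+\psi_1\lesssim E$. Summation gives
$$\sum_{k=0}^{m-1}\|t_k\|^2\lesssim E,\qquad\text{so}\qquad\|t_k\|^2\lesssim\frac E{k+1}\quad(0\le k<m).\tag{2.15}$$

Next, we estimate $d_{m-1}$. Put
$$\nu=\frac1{2(1/\varepsilon+1/s)}=\frac{s\delta}{2(2+\delta)}<\frac12.$$
By (2.10), (2.11) and the Cauchy–Schwarz inequality,
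$$0\le\|d_k\|-\tfrac12\|t_k\|\le\|b_k\|+\tfrac12\|\Delta_k\|\le\sqrt{\sigma_k/(2\nu)}.$$
Thus $\|d_{k+1}\|^2\le\|d_k\|\big((1-2\nu)\|d_k\|+2\nu\|t_k\|\big)$. The inequality of arithmetic and geometric means gives
$$\|d_{k+1}\|\le(1-\nu)\|d_k\|+\nu\|t_k\|.$$
Iterate this. The weights $\nu(1-\nu)^{m-2-k}$ increase with $k$ and have sum at most $1$, while $\|t_k\|$ is nonincreasing. For $m\ge2$, Chebyshev's sum inequality and (2.15) give
$$\|d_{m-1}\|\le(1-\nu)^{m-1}\|d_0\|+\frac1{m-1}\sum_{k=0}^{m-2}\|t_k\|\lesssim(e^{-m\nu}+m^{-1/2})\sqrt E.$$
Since $s\ge g=2-\delta$, we have both $\nu\ge(\delta-\delta^2)/2$ and $\nu\ge g\delta/8$. If $m\delta^2\le1$, the first bound gives $e^{-m\nu}\lesssim e^{-m\delta/2}$. Otherwise the second gives $e^{-m\nu}\le e^{-g\sqrt m/8}\lesssim m^{-1/2}$. This proves the first part of (2.8); the case $m=1$ is (2.13).

For the second part we use a discrete Agmon inequality. At least $m/4$ indices $j\in[(m-1)/2,m-1]$ have the parity of $m-1$, so one of them satisfies $\|e_j\|^2\le4E/m$. Summing over $k=j,j+2,\dots,m-3$ and using (2.12) and (2.15), we get
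$$\|e_{m-1}\|^2\le\|e_j\|^2+\sum_k\|e_{k+2}-e_k\|\big(\|e_{k+2}\|+\|e_k\|\big)\le\frac{4E}m+\frac4{\sqrt s}\|t_j\|\sqrt E\lesssim\frac E{\sqrt m}.$$

Finally, we prove (2.9), starting from
$$\|Gv_m\|\le\|Gv_{m-1}\|+\|d_{m-1}\|\le\tfrac12\|e_{m-1}\|+\tfrac32\|d_{m-1}\|.\tag{2.16}$$
Suppose $m\varepsilon\le2$. Then $\Theta(m)(\Theta(m)+2)\le e^{m\delta}-1\lesssim m\varepsilon$. Also $m\varepsilon\|e_{m-1}\|^2\le2D$, and $m\varepsilon\|d_{m-1}\|^2\le\varepsilon\sum_{k<m}\|d_k\|^2\le9D$ by (2.13). So (2.9) holds.

Suppose $m\varepsilon>2$. Some integer $i$ with $0\le i<1/\varepsilon<m/2$ has $\psi_i\le D$. Apply (2.8) to the orbit starting at $v_i$, with $m-i$ steps. The corresponding $E$ is at most $2D$, and $i\delta\lesssim1$. By (2.16),
$$\|Gv_m\|\lesssim(e^{-m\delta/2}+m^{-1/4})\sqrt D.$$
Since $\Theta(m)+1\le\min\{e^{m\delta/2},2m^{1/4}\}$, (2.9) follows. □

## 3 Main results

We make the following standing assumptions. The bifunction $\phi$ satisfies (A1)–(A4), $f$ is convex with a $1/L$-ism gradient, and $S=U\cap\mathrm{EP}(\phi)\ne\emptyset$. The mapping $V:C\to H$ is $l$-Lipschitz, $A$ is a strongly positive bounded linear operator with coefficient $\bar\gamma$, and $0<r<\bar\gamma/l$.

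The operator $F=A-rV$ is then Lipschitz and $\mu$-strongly monotone on $C$, with $\mu=\bar\gamma-rl$. Hence (1.5) has a unique solution $z\in S$. We use Section 2 with $p=z$.

We begin with the implicit scheme
$$\begin{cases}\phi(u_n,y)+\frac1{\beta_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in C,\\ x_n=\alpha_nrVu_n+(I-\alpha_nA)T_{\gamma,\lambda_n}u_n.\end{cases}\tag{3.1}$$

**Theorem 3.1** *Let $0<\gamma\le4/L$, and let $\alpha_n\in(0,1)$, $\beta_n>0$ and $\lambda_n\ge0$ satisfy*
$$\alpha_n\to0,\qquad\liminf\beta_n>0,\qquad\lambda_n=o(\alpha_n).$$
*Then (3.1) has a unique solution for all large $n$, and $x_n\to z$.*

*For every $\gamma>4/L$ there are data in $\mathbb R^2$ and parameters satisfying all the other assumptions for which (3.1) has a constant solution $x_n\equiv x\notin U$.*

*Proof* Put $T_n=T_{\gamma,\lambda_n}$ and $N_n=\alpha_nF+(I-\alpha_nA)(I-T_n)$. Then (3.1) says that $x_n=u_n-N_nu_n$ and
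$$\beta_n\phi(u_n,y)+\langle N_nu_n,y-u_n\rangle\ge0\quad\forall y\in C.\tag{3.2}$$

First, we show that $N_n$ is strongly monotone for large $n$. For $u,\bar u\in C$ put
$$d=u-\bar u,\qquad b=d-(T_nu-T_n\bar u),\qquad\varsigma=\langle b,d\rangle+6\gamma\lambda_n\|d\|^2.$$
We claim that, uniformly in $u$, $\bar u$ and large $n$,
$$\varsigma\ge0,\qquad\|b\|^2=O\big(\sqrt\varsigma\,\|d\|\big).\tag{3.3}$$
If $\gamma L<2$, then $T_n$ is eventually nonexpansive, by (2.4) applied to $f_{\lambda_n}$. So $\|b\|^2\le2\langle b,d\rangle$ and $\|b\|\le2\|d\|$, and (3.3) follows.

If $2\le\gamma L\le4$, put $a=\frac\gamma2(\nabla f(u)-\nabla f(\bar u))$. Then $\|a\|^2\le2\langle a,d\rangle$, and $\|d-b\|\le6\|d\|$ once $\gamma\lambda_n\le1$. Firm nonexpansiveness of the projection gives $\langle b-2a-\gamma\lambda_nd,d-b\rangle\ge0$. Expanding this, we obtain $\|b-a\|^2\le\varsigma$. Consequently
$$\|a\|^2\le2\langle a,d\rangle\le2\varsigma+2\sqrt\varsigma\,\|d\|.$$
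Since $\varsigma=O(\|d\|^2)$, this proves (3.3).

By (3.3) and Young's inequality, $\alpha_n\|A\|\|b\|\|d\|\le\frac12\varsigma+O(\alpha_n^{4/3})\|d\|^2$. As $\lambda_n=o(\alpha_n)$, for large $n$ we have
$$\langle N_nu-N_n\bar u,d\rangle\ge\tfrac12\varsigma+\tfrac12\mu\alpha_n\|d\|^2.\tag{3.4}$$
The operator $N_n$ is also Lipschitz. Hence $u\mapsto Q_{t\beta_n}(u-tN_nu)$ is a contraction of $C$ for small $t>0$. Its fixed points are exactly the solutions of (3.2), which proves existence and uniqueness.

Next, we prove convergence. By (3.2) and (A2), $\langle N_nu_n,u_n-z\rangle\le0$. By (2.7), $N_nz=\alpha_nFz+o(\alpha_n)$. So (3.4) with $(u,\bar u)=(u_n,z)$ gives
$$\frac\varsigma{2\alpha_n}+\frac\mu2\|u_n-z\|^2\le-\langle Fz,u_n-z\rangle+o(1)\|u_n-z\|.\tag{3.5}$$
Thus $\{u_n\}$ is bounded and $\varsigma\to0$. From (3.3) and (2.7) we get $u_n-T_{\gamma,0}u_n\to0$ and $u_n-x_n=N_nu_n\to0$. By Lemma 2.4, all weak cluster points of $\{u_n\}$ lie in $S$. By (1.5), the right side of (3.5) then has a nonpositive upper limit. Hence $u_n\to z$ and $x_n\to z$.

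Finally, let $\gamma L>4$. After scaling $f$, we may take $L=1$. Choose $\vartheta\in(0,\pi/2)$ with $\cos\vartheta=2/(\gamma-2)$. Identify $\mathbb R^2$ with $\mathbb C$, let $C=\{\operatorname{Im}x\ge0\}$, and put
$$\phi(x,y)=\langle-\mathrm i(\tan\vartheta)x,\,y-x\rangle,\qquad f(x)=\tfrac12\langle x,\mathrm ie^{\mathrm i\vartheta/2}\rangle^2.$$
Take $A=I$, $rV\equiv1$, $\beta_n=1$ and $\lambda_n=0$. Then $0\in S$ and $1\notin U$. Direct calculation gives $u=Q_1(1)=e^{\mathrm i\vartheta}\cos\vartheta$ and $u-\gamma\nabla f(u)=1-\mathrm i\sin\vartheta$. So $T_{\gamma,0}u=1$, and $x_n\equiv1$ solves (3.1). □

For the explicit scheme a constant step above $2/L$ is impossible, as $f(x)=Lx^2/2$ on $\mathbb R$ shows. Our main theorem allows such steps when they are separated by short ones.

**Theorem 3.2** *Let $0<\gamma<2/L$, and let $\Theta$ be given by (1.6). There is a constant $c>0$, depending only on $\min\{\gamma L,1\}$, with the following property.*

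*Let $\alpha_n\in(0,1)$, $\beta_n,\gamma_n>0$ and $\lambda_n\ge0$, and put $\mathcal J=\{n:\gamma_n\ne\gamma\}$. Assume that:*

- (C1) *$\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\alpha_n=o(\beta_n^2)$;*
- (C2) *$\gamma_n\lambda_n=o(\alpha_n)$;*
- (C3) *for each $n\in\mathcal J$ there is an integer $1\le m_n<n$ such that $\gamma_k=\gamma$ for $n-m_n\le k<n$, and*
$$L\gamma_n\le2+c\,\Theta(m_n);$$
- (C4) *as $n\to\infty$ in $\mathcal J$,*
$$m_n\Big(\sum_{k=n-m_n}^n\alpha_k+\max_{n-m_n\le k\le n}|\beta_n/\beta_k-1|\Big)\to0.$$

*Then, for every $x_1\in H$, the sequences $\{x_n\}$ and $\{u_n\}$ generated by (1.3) converge strongly to the solution $z$ of (1.5).*

*Proof* Partition $\mathbb N$ into consecutive blocks. Each $n\in\mathcal J$ gives the block $\{n-m_n,\dots,n\}$, and these blocks are disjoint by (C3). Each remaining index forms a block by itself. For a block $\mathcal I$ with first index $i$, put
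$$m=|\mathcal I\setminus\mathcal J|\ge1,\qquad h=\sum_{k\in\mathcal I}\alpha_k,\qquad M=1+\|x_i-z\|.$$
By (C1) and (C4), $mh\to0$ as $i\to\infty$. We consider only blocks with large $i$. The symbols $O$ and $o$ refer to this limit and are uniform within a block. Unlike $\lesssim$, they may depend on all the data.

Put $y_k=T_{\gamma_k,0}u_k$, $\eta_k=x_{k+1}-y_k$ and $R_k=2\langle\eta_k,y_k-z\rangle+\|\eta_k\|^2$. Thus $\|x_{k+1}-z\|^2=\|y_k-z\|^2+R_k$. By (2.7) and (C2),
$$\eta_k=\alpha_k(rVu_k-Ay_k)+o(\alpha_k)(1+\|u_k-z\|).\tag{3.6}$$
Define $\ell_k=\|x_k-u_k\|^2$ for $k\in\mathcal J$, and
$$\ell_k=\|x_k-u_k\|^2+\varepsilon\psi(u_k)+\tfrac g2\|y_k-u_k+2Gu_k\|^2\qquad(k\notin\mathcal J).$$
Let $\Lambda=\sum_{k\in\mathcal I}\ell_k$. Lemma 2.3 gives $\|u_k-z\|^2\le\|x_k-z\|^2-\|x_k-u_k\|^2$. Together with (2.4), (2.3) and $2s\ge\varepsilon$, this yields
$$\|x_{k+1}-z\|^2\le\|x_k-z\|^2-\ell_k+R_k\qquad(k\notin\mathcal J).\tag{3.7}$$

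For $k\notin\mathcal J$ we have $\|y_k-z\|\le\|u_k-z\|\le\|x_k-z\|$. So (3.6) gives $1+\|x_{k+1}-z\|\le(1+O(\alpha_k))(1+\|x_k-z\|)$. Since $h\to0$, it follows that $\|x_k-z\|=O(M)$ for all $k\in\mathcal I$. For $k\in\mathcal I\setminus\mathcal J$ we then have
$$\|y_k-z\|=O(M),\qquad\|\eta_k\|=O(\alpha_kM),\qquad|R_k|=O(\alpha_kM^2).\tag{3.8}$$
Summing (3.7), and using $\ell_k\le\|x_k-z\|^2$ for $k\in\mathcal J$, we also get $\Lambda=O(M^2)$.

First, we show that a long step costs at most half of $\Lambda$, up to a small error. Suppose that the block ends with $n=i+m\in\mathcal J$. Put $W=Q_{\beta_n}T$ and $v_k=W^ku_i$. By (2.1) and (C4),
$$\|u_{k+1}-Wu_k\|\le\frac{\sqrt{\ell_{k+1}}}m+\|\eta_k\|\qquad(i\le k<n).$$
Since $W$ is nonexpansive,
$$\|u_{i+k}-v_k\|\le\Delta:=\sqrt{\Lambda/m}+\sum_{j=i}^{n-1}\|\eta_j\|\qquad(0\le k\le m).$$
For $i\le k<n$ we also have
$$\|u_{k+1}-(I-2G)u_k\|\le\sqrt{\ell_{k+1}}+\|\eta_k\|+\sqrt{2\ell_k/g}.$$
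Because $I-2G$ is nonexpansive and (2.3) holds, the quantities of Lemma 2.6 satisfy
$$\varepsilon\psi(v_k)+\|e_k\|^2\lesssim\ell_{i+k}+\ell_{i+k+1}+\Delta^2\qquad(0\le k<m).$$
Hence $D\lesssim\Lambda+m\Delta^2$.

Now use (2.9), the bound $\|Gu_n\|\le\|Gv_m\|+\Delta$, and the inequality $\Theta(m)(\Theta(m)+2)\le3m$. Since $m\Delta^2\le2\Lambda+O(mh^2M^2)$, we obtain
$$\Theta(m)\big(\Theta(m)+2\big)\|Gu_n\|^2\le K_1\Lambda+o(h)M^2,$$
where $K_1\ge1$ depends only on $\min\{g,1\}$. We choose $c=1/(2K_1)$. By (C3), $L\gamma_n(L\gamma_n-2)_+\le c\,\Theta(m)(\Theta(m)+2)$. So (2.6) gives
$$\|y_n-z\|^2\le\|x_n-z\|^2-\ell_n+\tfrac12\Lambda+o(h)M^2.\tag{3.9}$$
In particular (3.8) holds for $k=n$ as well. Let $i'$ be the first index of the next block. From (3.7) and (3.9), every block satisfies
$$\|x_{i'}-z\|^2\le\|x_i-z\|^2-\tfrac12\Lambda+\sum_{k\in\mathcal I}R_k+o(h)M^2.\tag{3.10}$$

Next, we show that
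$$\|u_k-u_i\|+\|y_k-u_i\|=O\big(\sqrt m\,(\sqrt\Lambda+hM)\big)\qquad(k\in\mathcal I).\tag{3.11}$$
For $k\notin\mathcal J$, the definition of $\ell_k$ and (2.3) give $\|y_k-u_k\|=O(\sqrt{\ell_k})$. Hence
$$\|u_{k+1}-u_k\|=O\big(\sqrt{\ell_k}+\sqrt{\ell_{k+1}}+\alpha_kM\big).$$
By the Cauchy–Schwarz inequality, this proves (3.11) except for the term $y_n$ with $n\in\mathcal J$. For that term, (2.2) gives $\|y_n-u_n\|\le2(2+\gamma_n/\gamma)\|Tu_n-u_n\|$. Here $\gamma_n=O(\sqrt m)$ and
$$\|Tu_n-u_n\|\le\|y_{n-1}-u_{n-1}\|+2\|u_n-u_{n-1}\|=O(\sqrt\Lambda+hM).$$
So (3.11) holds.

By (3.6), (3.8) and (3.11),
$$\sum_{k\in\mathcal I}R_k=-2h\langle Fu_i,u_i-z\rangle+O\big(hM\sqrt{m\Lambda}\big)+o(h)M^2.$$
We now use the strong monotonicity of $F$, the bound $\|u_i-z\|^2\ge\|x_i-z\|^2-2M\sqrt\Lambda$, and
$$O\big(hM\sqrt{m\Lambda}\big)\le\tfrac14\Lambda+O(mh^2M^2).$$
Then (3.10) becomes
$$\|x_{i'}-z\|^2\le(1-2\mu h)\|x_i-z\|^2-2h\langle Fz,u_i-z\rangle-\tfrac14\Lambda+o(h)M^2.\tag{3.12}$$

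Finally, number the blocks by $j$ and put $a_j=\|x_{i_j}-z\|^2$. Since $M^2\le2+2a_j$, for large $j$ we have
$$a_{j+1}\le(1-\mu h_j)a_j+h_jb_j,\qquad b_j=-2\langle Fz,u_{i_j}-z\rangle-\frac{\Lambda_j}{4h_j}+o(1).$$
As $b_j\le\frac\mu2a_j+O(1)$, the sequence $\{a_j\}$ is bounded.

Suppose that $b_j\ge b>0$ along a subsequence. Along it, $\Lambda=O(h)$. Each of these blocks therefore contains an index $k\notin\mathcal J$ with
$$\ell_k\le\Lambda/m=O\big(\max_{n\in\mathcal I}\alpha_n\big)=o\big(\min\{1,\beta_k^2\}\big).$$
The last equality uses (C1), and the fact that by (C4) the resolvent parameters within a block are comparable. Thus $(1+1/\beta_k)\|x_k-u_k\|\to0$ and $u_k-Tu_k\to0$. By (3.11), $\|u_k-u_i\|=O(\sqrt{mh})\to0$. Lemma 2.4 shows that all weak cluster points of this subsequence of $\{u_{i_j}\}$ lie in $S$. By (1.5), this contradicts $b_j\ge b$.

Hence $\limsup b_j\le0$. Since $\sum h_j=\infty$, Lemma 2.1 gives $a_j\to0$. Then $\Lambda_j\to0$ by (3.12), and (3.7)–(3.9) extend the convergence to all indices. Therefore $x_n\to z$, and $\|u_n-z\|\le\|x_n-z\|\to0$. □

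**Remark 3.1** The case $\mathcal J=\emptyset$ contains [9, Theorem 3.2]. For this case, the absence of bounded variation and the condition $\alpha_n=o(\beta_n^2)$ are in the line of [10–12]. The new content is (C3). If $\{m_n\}$ is bounded, then (C4) follows from $\alpha_n\to0$ and $\beta_{n+1}/\beta_n\to1$, and hence from the conditions of [9].

For two examples, take $\alpha_n=1/(n+1)$, $\beta_n=1$ and $\lambda_n=\alpha_n^2$.

(a) *Unbounded steps.* For $n=j^4$ with $j\ge2$, take $m_n=j$ and $L\gamma_n=2+c\,\Theta(j)$. Take $\gamma_n=\gamma$ otherwise. Then (C1)–(C4) hold and $\sup\gamma_n=\infty$.

(b) *Mean step above $2/L$.* Take $m$ large and $\delta=(\log m)/m$. Then $\Theta(m)=m^{1/4}$ and $c$ is an absolute constant. Repeat periodically $m$ steps $\gamma$ followed by one step $(2+cm^{1/4})/L$. The mean step is
$$\frac1L\Big(2+\frac{cm^{1/4}-\log m}{m+1}\Big)>\frac2L.$$

We now show that (C3) cannot be improved beyond the constant. The main example uses a slow rotation acting against a constraint, as does [12, Example 5.2] for a different purpose. We couple it to a wave that reaches the constraint again just before the long step.

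**Theorem 3.3** *Let $0<\gamma<2/L$. There is a constant $c^*$, depending only on $\min\{\gamma L,1\}$, with the following property. Let $m\ge1$ and $L\Gamma\ge2+c^*\Theta(m)$. Put $\gamma_n=\Gamma$ if $m+1$ divides $n$, and $\gamma_n=\gamma$ otherwise.*

*Then there are data satisfying the standing assumptions, with $C=H$ finite-dimensional, $A=I$ and $V=0$, a point $x_1$ and a number $\varepsilon_0>0$, such that the sequence (1.3) is unbounded whenever $\beta_n\equiv1$ and $0\le\alpha_n,\lambda_n\le\varepsilon_0$ for all $n$.*

*Proof* Take $L=1$. Since $C=H$, we have $T=I-s\nabla f$. For $\alpha_n=\lambda_n=0$, one period of (1.3) is the mapping
$$\Pi=(I-\Gamma\nabla f)W^mQ_1,\qquad W=Q_1T.$$
In each example below $0\in S$, and the period mappings are positively homogeneous. As $\varepsilon_0\to0$, they converge to $\Pi$ uniformly on bounded sets. In this proof, the $O$-constants and the constants $m_0,K_2,K_3,K_4$ depend only on $\min\{g,1\}$.

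*Case 1: $m\ge m_0$ and $e^{m\delta/2}\ge K_2m^{1/4}$*, where $m_0$ and $K_2\ge2$ are sufficiently large. Here $\Theta(m)=m^{1/4}$. Put
$$N=\lfloor\sqrt m/20\rfloor,\qquad\kappa=\sqrt{\frac{sN}{32m}},$$
so that $m^{-1/4}\lesssim\kappa\le m^{-1/4}$. On $\mathbb C^{2N-1}$, with its real inner product, define a skew operator and a unit vector by
$$\Omega=\operatorname{diag}(2\pi\mathrm ij/m)_{|j|<N},\qquad a=\big(\sqrt{N-|j|}/N\big)_{|j|<N}.$$
Then $\|\Omega\|\le2\pi N/m=O(\kappa^2)$. On $H=\mathbb C^{2N-1}\times\mathbb R$ put
$$B(w,\xi)=\big(\Omega w+\kappa\xi a,\ -\kappa\langle w,a\rangle\big),\qquad\phi(x,y)=\langle Bx,y-x\rangle,\qquad f(w,\xi)=\tfrac12(\xi_+)^2.$$
The operator $B$ is skew, so (A1)–(A4) hold, and $Q_1=(I+B)^{-1}$.

First, we study $w_k=(I+\Omega)^{-k}a$ and $\rho_k=\langle w_k,a\rangle$. The function
$$\rho(t)=\langle e^{-t\Omega}a,a\rangle=|\chi(t)|^2,\qquad\chi(t)=\frac1N\sum_{j=0}^{N-1}e^{2\pi\mathrm ijt/m},$$
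is a normalized Fejér kernel of period $m$. Parseval's identity gives
$$\int_0^m\rho=\frac mN,\qquad\int_0^m|\rho'|\le2\|\chi\|_{L^2(0,m)}\|\chi'\|_{L^2(0,m)}\le4\pi.$$
Also $\rho(t)\ge1-\frac12\|\Omega\|^2t^2$.

Let $\tau_k$ be the partial sums of independent exponential random variables of mean $1$. Since $(I+\Omega)^{-1}=\int_0^\infty e^{-t}e^{-t\Omega}\,dt$, we have
$$\rho_k=\mathbb E\,\rho(\tau_k)=\mathbb E\int_{\tau_{k-1}}^{\tau_k}\rho(t)\,dt.$$
The interval $[0,\tau_m]$ is covered by at most $\tau_m/m+1$ periods, and $\tau_m$ has mean and variance $m$. Therefore
$$\rho_k\ge0,\quad\sum_{k=1}^m\rho_k\le\frac{2m}N,\quad\sum_{k=1}^m|\rho_k-\rho_{k-1}|\le8\pi,\quad\rho_m\ge1-\frac{2\pi^2N^2}m\ge\frac{15}{16}.\tag{3.13}$$

Next, we construct an approximate orbit of $W$. For any $p,p'\in H$,
$$\|p'-Wp\|\le\|(I+B)p'-Tp\|.$$
Let $k_0=\lfloor\pi/(2\kappa)\rfloor<m$, and put
$$p_k=\big(\sin(\kappa k)\,a,\,-\cos(\kappa k)\big)\quad(0\le k\le k_0),\qquad p'_k=(w_k,\ \kappa\rho_k/s)\quad(k_0\le k\le m).$$
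For $k<k_0$ we have $Tp_k=p_k$, and Taylor's formula gives $(I+B)p_{k+1}-p_k=O(\kappa^2)$. These defects sum to $O(\kappa)$. Since $\|w_{k_0}-a\|\le k_0\|\Omega\|$, we also have $\|p_{k_0}-p'_{k_0}\|=O(\kappa)$. For $k_0\le k<m$,
$$(I+B)p'_{k+1}-Tp'_k=\Big(\frac{\kappa^2\rho_{k+1}}s\,a,\ \frac{\kappa(1-s)}s(\rho_{k+1}-\rho_k)\Big).$$
By (3.13), these defects sum to at most $1/16+O(\kappa)$.

Now let $\|x-p_0\|\le1/4$, where $p_0=(0,-1)$, and put $v_k=W^kQ_1x=(\tilde w_k,\xi_k)$. We have $\|v_0-p_0\|\le1/4+\kappa$. Since $W$ is nonexpansive, for large $m_0$ we get
$$\|v_m-p'_m\|\le\tfrac14+\tfrac1{16}+O(\kappa)\le\tfrac38.$$
Hence $\langle\tilde w_m,a\rangle\ge9/16$.

By (2.5) with $\bar u=0$, this orbit satisfies $\sum_k\|e_k\|^2\le\frac4s\|v_0\|^2$. So (2.8) gives
$$\|v_{m+1}-v_m\|\lesssim e^{-m\delta/2}+m^{-1/2}\le\big(K_2^{-1}+m_0^{-1/4}\big)m^{-1/4}.$$
We choose $K_2$ and $m_0$ so large that $\|v_{m+1}-v_m\|\le\kappa/4\le1/16$. The last coordinate of $(I+B)v_{m+1}=Tv_m$ then yields
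$$s(\xi_m)_+=\kappa\langle\tilde w_{m+1},a\rangle-(\xi_{m+1}-\xi_m)\ge\kappa/4.$$
Thus $\xi_m\ge\kappa/8$, and
$$\Pi x=v_m+tp_0,\qquad t=\Gamma\xi_m,\qquad\|v_m\|\le\tfrac54.$$

For $c^*$ large we have $t\ge10$. For $\varepsilon_0$ small, every perturbed period mapping $\Pi'$ satisfies $\|\Pi'x-\Pi x\|\le1$, and so $\|\Pi'x-tp_0\|\le9/4\le t/4$. Hence $\Pi'x=tx'$ with $\|x'-p_0\|\le1/4$. By homogeneity, the choice $x_1=p_0$ gives $\|x_{j(m+1)+1}\|\ge\frac34\,10^j$ for all $j$.

Outside Case 1 we have $e^{m\delta/2}\le K_3m^{1/4}$, where $K_3=\max\{K_2,e^{m_0}\}$. This implies $\Theta(m)\ge(e^{m\delta/2}-1)/K_3$ and $m\delta^2\le K_4$. We take $H=\mathbb R$, $\phi=0$ and $x_1=1$. It suffices to make $\Pi$ a multiplication by a number of modulus greater than $1$.

*Case 2: Case 1 fails and $\delta\le1/2$.* Take $f(x)=x^2/2$, so that $|\Pi|=(\Gamma-1)(s-1)^m$. Since
$$\frac1{s-1}=1+\frac{2\delta}{4-3\delta}\le e^{\delta/2+\delta^2}$$
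and $m\delta^2\le\min\{K_4,m\delta/2\}$, we have
$$(s-1)^{-m}-1\le(e^{K_4}+1)(e^{m\delta/2}-1).$$
So $|\Pi|>1$ if $c^*>K_3(e^{K_4}+1)$.

*Case 3: Case 1 fails and $\delta>1/2$.* Then $m\le4K_4$ and $\Theta(m)\ge1/4$. For $f(x)=x^2/8$ we get $|\Pi|\ge2^{-m}(\Gamma/4-1)$, which exceeds $1$ for large $c^*$. □

**Remark 3.2** The restriction on $\beta_n$ in (C4) cannot simply be dropped. Take $C=H=\mathbb C$, $A=I$, $V=0$ and
$$\phi(x,y)=\langle-\mathrm ix,y-x\rangle,\qquad f(x)=\tfrac12(\operatorname{Im}x)_+^2.$$
Use the periodic steps of Theorem 3.3 with $\Gamma=200$ and any $m\ge2$. Let $\beta_n=1$ at the last three indices of each period, and $\beta_n=1/(40m)$ at the others.

We have $\|Q_\beta(-\mathrm i)+\mathrm i\|\le\beta$ and $Q_1^3(-\mathrm i)=(1+\mathrm i)/4$, and $T$ fixes the points $Q_1^j(-\mathrm i)$ for $j=0,1,2$. So if a period starts within $1/8$ of $-\mathrm i$, the long step is taken at a point $u$ with $|u|\le9/8$ and $\operatorname{Im}u\ge1/10$. It produces $u-t\mathrm i$ with $t\ge20$. As in Case 1, the sequence is unbounded for small $\alpha_n,\lambda_n$, although (C3) holds when $m$ is large.

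## 4 Application

We apply Theorem 3.2 to the split feasibility problem of Censor and Elfving [21]. Let $C_2$ be a nonempty closed convex subset of a Hilbert space $H_2$, and let $B:H\to H_2$ be a nonzero bounded linear operator. The problem is to
$$\text{find }x\in C\text{ with }Bx\in C_2.\tag{4.1}$$
Denote its solution set by $\Sigma$. The $CQ$ algorithm of Byrne [22] is the gradient-projection algorithm for
$$f(x)=\tfrac12\|Bx-\mathrm{Proj}_{C_2}Bx\|^2,\tag{4.2}$$
with a step below $2/\|B\|^2$. The following result gives strong convergence with prescribed steps above this bound, even under an additional equilibrium constraint.

**Theorem 4.1** *Let $\phi$, $A$, $V$ and $r$ be as in Section 3, and assume that $\Sigma\cap\mathrm{EP}(\phi)\ne\emptyset$. Let $\{x_n\}$ be generated by (1.3), with $f$ given by (4.2) and $L=\|B\|^2$. If $0<\gamma<2/L$ and (C1)–(C4) hold, then $\{x_n\}$ converges strongly to the point $z\in\Sigma\cap\mathrm{EP}(\phi)$ satisfying*
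$$\langle(A-rV)z,z-x\rangle\le0\quad\forall x\in\Sigma\cap\mathrm{EP}(\phi).$$

*Proof* The function $f$ is convex, and $\nabla f=B^*(I-\mathrm{Proj}_{C_2})B$ is $\|B\|^2$-Lipschitz. Since $\Sigma\ne\emptyset$, the minimum of $f$ over $C$ is $0$, and $U=\Sigma$. Proposition 2.1 and Theorem 3.2 give the result. □

For $\phi=0$, $A=I$ and $V=0$, the limit is the minimum-norm solution of (4.1).

## 5 Conclusion

The bound $2/L$ is not the limit of the regularized gradient-projection schemes for common solutions of equilibrium and convex minimization problems. For the implicit scheme the exact bound is $4/L$. For the explicit scheme, under the control conditions of Theorem 3.2, the admissible excess over $2/L$ after $m$ equal short steps has the exact order $L^{-1}\min\{e^{m\delta/2}-1,m^{1/4}\}$. The first term is forced by a scalar quadratic, and the second by a skew bifunction. We have not optimized the constants, we do not claim an improved rate of convergence, and we have not treated schedules with consecutive long steps.
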